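\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{setting}[theorem]{Setting}

\newcommand{\eps}{\epsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\cN}{\mathcal N}
\newcommand{\op}{\mathrm{op}}
\newcommand{\fr}{\mathrm{F}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\polylog}{\mathrm{polylog}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\E}{\mathbf E}
\DeclareMathOperator{\pr}{\mathbf{Pr}}
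\newcommand{\bA}{\mathbf A}
\newcommand{\bI}{\mathbf I}
\newcommand{\bK}{\mathbf K}
\newcommand{\bM}{\mathbf M}
\newcommand{\bQ}{\mathbf Q}
\newcommand{\bS}{\mathbf S}
\newcommand{\bU}{\mathbf U}
\newcommand{\bV}{\mathbf V}
\newcommand{\bW}{\mathbf W}
\newcommand{\bY}{\mathbf Y}
\newcommand{\bZ}{\mathbf Z}

\title{A Simple Algorithm for Gaussians with Huber Contamination:\\
Optimal Error by Gaussian Reweighting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Diakonikolas, Kane, Pensia, and Pittas proved that the mean of $\cN(\mu,\bI_d)$ can be
estimated to $\ell_2$-error $O(\eps)$ under $\eps$-Huber contamination, with a
near-optimal number of samples and in almost linear time. We give a short proof of this
theorem that uses no earlier result from robust statistics. The algorithm learns a
weight $\exp(-x^\top\bW x/2)$ with $\tr\bW\le1$ under which the outliers have bounded
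second moment. The reweighted inliers are exactly Gaussian, so their bias can be undone
by a formula. This removes the multi-directional filter, the case analysis, the dimension
reduction, and the brute-force search of the original proof. The bounds also improve:
$n=O((d+\log(1/\delta))/\eps^2)$ samples and time $nd\,\polylog(d/(\eps\delta))$ suffice
for failure probability $\delta$. The companion theorem on linear regression follows
with the same improvements.
\end{abstract}

\section{Introduction}

A small fraction of bad data can ruin the most basic estimators, and robust statistics
asks what can be recovered in spite of it. The oldest formal version of the question is
due to Huber~\cite{Hub64}.

\begin{definition}[Huber Contamination Model]\label{def:huber}
For $\eps\in(0,1/2)$, an \emph{$\eps$-corrupted} sample from a distribution $D$ is a draw
from $(1-\eps)D+\eps D'$, where $D'$ is unknown and unrestricted. Draws from the first
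component are \emph{inliers}, and the others are \emph{outliers}.
\end{definition}

For $D=\cN(\mu,\bI_d)$, the best possible $\ell_2$-error in estimating $\mu$ is
$\Theta(\eps)$~\cite{CGR18}. Standard filtering algorithms reach
$O(\eps\sqrt{\log(1/\eps)})$, and error $O(\eps)$ was first obtained in polynomial time
in~\cite{DKKLMS18}. The main theorem of Diakonikolas, Kane, Pensia, and
Pittas~\cite[Theorem~1.3]{DKPP23} makes this nearly optimal in both samples and time. For
$\eps$ below a small constant and $c,\delta\in(0,1)$, it gives error $O(\eps/c)$ with
probability $1-\delta$, using
\begin{equation}\label{eq:old}
n\gg\frac{d+\log(1/\delta)}{\eps^2}\,\polylog(d/\eps)\ \text{ samples and }\
\bigl(nd+\eps^{-2-c}\bigr)\,\polylog\bigl(d/(\eps\delta)\bigr)\ \text{ time.}
\end{equation}

That proof has many parts. An earlier robust estimator supplies a warm start. Each
iteration then either filters along many nearly orthogonal directions, which is justified
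by the Hanson--Wright inequality, or sets one direction aside. The directions set aside
go to a second filtering algorithm, which ends by computing medians over a net and
solving a linear program. This leads to the question we address:
\begin{center}
\emph{Can one reweighting rule, with no separate treatment of any subspace,\\
reach error $O(\eps)$ in nearly linear time?}
\end{center}

The same paper applies its mean estimator to the following model, and so will we.

\begin{definition}[Gaussian Linear Regression]\label{def:glr}
For unknown $\beta\in\R^d$ and $\sigma>0$, an inlier is a pair $(X,y)$ with
$X\sim\cN(0,\bI_d)$ and, given $X$, $y\sim\cN(\beta^\top X,\sigma^2)$.
\end{definition}

\subsection{Our Results}

\paragraph{Robust Mean Estimation}
The answer to the question is yes. Below, $\eps_0>0$ is a small absolute constant.

\begin{theorem}[Robust Mean Estimation in Nearly Linear Time]\label{thm:mean}
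Let $\eps\in(0,\eps_0)$ and $\delta\in(0,1)$. From $\eps$, $\delta$, and
$n\gg(d+\log(1/\delta))/\eps^2$ independent $\eps$-corrupted samples from
$\cN(\mu,\bI_d)$, one can compute in time $nd\,\polylog(d/(\eps\delta))$ a vector
$\widehat\mu$ that satisfies $\|\widehat\mu-\mu\|_2=O(\eps)$ with probability at least
$1-\delta$.
\end{theorem}

This implies the guarantee~\eqref{eq:old} for every $c$. It also removes the
polylogarithmic factor from the sample size and the term $\eps^{-2-c}$ from the running
time. The sample size is now of the order needed for error $O(\eps)$ on clean data.

\paragraph{Robust Linear Regression}
The regression theorem of~\cite{DKPP23} assumes
$\|\beta\|_2=O(\sigma\eps\log(1/\eps))$. For small $\eps$, the following result requires
less.

\begin{theorem}[Robust Linear Regression in Nearly Linear Time]\label{thm:reg}
Let $\eps\in(0,\eps_0)$ and $\delta\in(0,1)$, and suppose that
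$\|\beta\|_2\le\sigma\sqrt\eps$ in Definition~\ref{def:glr}. From $\eps$, $\delta$, and
$n\gg(d+\log(1/\delta))/\eps^2$ independent $\eps$-corrupted samples, one can compute in
time $nd\,\polylog(d/(\eps\delta))$ a vector $\widehat\beta$ that satisfies
$\|\widehat\beta-\beta\|_2=O(\sigma\eps)$ with probability at least $1-\delta$.
\end{theorem}

The sample size here is additive in $\log(1/\delta)$, a point left open
in~\cite[Section~5]{DKPP23}.

\subsection{Our Techniques}

A conventional filter has no control over which inliers it deletes. Deleting an
$\eps$-fraction of them can move the mean by $\eps\sqrt{\log(1/\eps)}$, so a filter that
aims at error $O(\eps)$ has to delete fewer. Much of the machinery
in~\cite{DKKLMS18,DKPP23} serves this requirement. We instead give up as much as a
\emph{constant} fraction of the inlier mass, but in a way whose effect is known exactly.
We only use weights
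\[
w_\bW(x):=\exp(-x^\top\bW x/2),\qquad \bW\succeq0,\quad\tr\bW\le1 .
\]
Reweighting by $w_\bW$ turns $\cN(\mu,\bI)$ into a Gaussian with mean
$(\bI+\bW)^{-1}\mu$, and multiplication by $\bI+\bW$ removes the bias. When
$\|\mu\|_2\le1$, the trace bound keeps a constant fraction of the inlier mass.

This small family of weights can control any set of outliers. Let $B$ be their empirical
distribution, and let $\bW\succeq0$ minimize $\E_B[w_\bW]+\tr\bW$. Comparison with the
zero matrix shows that $\tr\bW\le1$. The derivative in each direction $vv^\top$ is
nonnegative, which says that
\[
\E_B[w_\bW(X)\,XX^\top]\preceq2\bI .
\]
By Cauchy--Schwarz, an $\eps$-fraction of such outliers moves the weighted mean by
$O(\eps)$.

The algorithm does not know $B$. It can, however, approximate the weighted second moment
of the outliers by subtracting the Gaussian contribution from that of the data. We use
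this approximation to build $\bW$ in $O(\log^2 d)$ steps of equal size, which we analyze
with one trace potential. The resulting procedure turns an estimate at distance at most
$r$ from $\mu$, where $r\ge\sqrt\eps$, into one at distance $O(\sqrt\eps\,r)$. Repeating
it, starting from the coordinate-wise median, gives error $O(\eps)$.

\subsection{Related Work}

Efficient robust estimation in high dimensions began with~\cite{DKKLMS16,LRV16}, and fast
algorithms followed in~\cite{CDG19,DHL19,DKPP22}. The closest works to ours
are~\cite{DKKLMS18,DKPP23}. Their approach was extended to sparse problems
in~\cite{DKKPP24}, and the estimator of~\cite{DKPP23} is a subroutine in~\cite{CKK26}. We
know of no proof of~\eqref{eq:old} other than the original one.

\paragraph{Gaussian Weights}
Spherical Gaussian weights, and the fact that they preserve Gaussianity, have often been
used. They appear in isotropic PCA~\cite{BV08} and in the outlier damping
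of~\cite{LRV16}, which is essentially our initial weight. They also appear in entangled
mean estimation~\cite{DKLP25} and in estimation under mean-shift
contamination~\cite{DIKP25}. The last three works combine them with dimension reduction.
What we add is to \emph{learn the shape} of the weight under a trace budget, and to
observe that this alone gives the optimal error.

\paragraph{Other Borrowed Ideas}
Scoring points by a sketched function of a second-moment matrix comes
from~\cite{DHL19,DKPP22}. Potentials of the form $\tr\bS^p$, analyzed through
Lieb--Thirring-type inequalities, appear in~\cite{JLT20,DKPP22,DKPP23}. Repeated
recentering is used in~\cite{CDG19}. Our concentration argument uses the Fourier
representation of the Gaussian kernel, as in~\cite{RR07}, to pass to a weighted empirical
characteristic function; see~\cite{Bah20} for characteristic functions in robust mean
estimation. The reduction from regression to mean estimation by conditioning on the label
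is due to~\cite{DKPP23}. We replace its random interval by a Gaussian window.

\paragraph{Contamination Models}
Our analysis allows the outliers to depend on the inliers, but it does not allow inliers
to be deleted. With deletions, statistical query lower bounds give evidence that error
$O(\eps)$ is out of reach in polynomial time~\cite{DKS17}.

\section{Preliminaries}

\paragraph{Notation}
We write $\E_D$ for expectation over $X\sim D$, and $\langle\bA,\bU\rangle=\tr(\bA\bU)$
for symmetric matrices. The operator and Frobenius norms are $\|\cdot\|_\op$ and
$\|\cdot\|_\fr$. The relation $a\lesssim b$ hides an absolute constant, and $a\gg b$
means that $a/b$ exceeds a large enough absolute constant. Running times count operations
on real numbers, including exponentials and Gaussian draws. Constants are not optimized.

\subsection{Goodness Condition}

Completing the square gives the identity behind the algorithm.

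\begin{fact}\label{fact:gauss}
Let $\bW\succeq0$ and $\bK=(\bI+\bW)^{-1}$. The density of $\cN(\mu,\bI)$ multiplied by
$w_\bW$ is proportional to the density of $\cN(\bK\mu,\bK)$.
\end{fact}

From the inliers we need only that their weighted moments of order at most two are close
to the Gaussian ones.

\begin{definition}[$\eps$-Goodness]\label{def:good}
A \emph{test function} for $\mu\in\R^d$ is a function
\[
f(x)=w_\bW(x-m)\,\bigl(v^\top(x-\mu)\bigr)^j,
\]
where $\bW\succeq0$, $\tr\bW\le1$, $m\in\R^d$, $\|v\|_2=1$, and $j\in\{0,1,2\}$. A
distribution $G$ is \emph{$\eps$-good} for $\mu$ if
$|\E_Gf-\E_{\cN(\mu,\bI)}f|\le\eps$ for every such $f$.
\end{definition}

Goodness is preserved when $G$ and $\mu$ are translated together. The following lemma is
proved in Appendix~\ref{app:sample}. Mean estimation uses only the case
$\mathbf\Sigma=\bI$.

\begin{lemma}[Sample Complexity]\label{lem:sample}
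Let $\eps,\delta\in(0,1)$, and let $G$ be the empirical distribution of
$n\gg(d+\log(1/\delta))/\eps^2$ independent samples from $D=\cN(\mu,\mathbf\Sigma)$,
where $\mathbf\Sigma\preceq\bI$. With probability at least $1-\delta$, every test
function $f$ for $\mu$ satisfies $|\E_Gf-\E_Df|\le\eps$.
\end{lemma}

One round of the algorithm works in the following setting, where the current estimate of
$\mu$ has been moved to the origin.

\begin{setting}\label{set:main}
The uniform distribution on the $n$ data points is $P=(1-\rho)G+\rho B$, where
$\rho\le\eps\le10^{-6}$ and $G$ is $\eps$-good for $\mu$. We are given $\eps$ and a
number $r\ge\max(\|\mu\|_2,\sqrt\eps)$. A matrix $\bW\succeq0$ is \emph{admissible} if
$\tr\bW\le\eps/r^2$; in particular, $\tr\bW\le1$. Define
\begin{align*}
\bA(\bW)&:=\rho\,\E_B[w_\bW(X)\,XX^\top],\\
\bM(\bW)&:=\E_P\bigl[w_\bW(X)\bigl(XX^\top-(\bI+\bW)^{-1}\bigr)\bigr]+10r^2\bI,\\
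\widehat\mu(\bW)&:=(\bI+\bW)\,\E_P[w_\bW(X)X]\big/\E_P[w_\bW(X)].
\end{align*}
\end{setting}

The next two lemmas show that it is enough to make $\bA(\bW)$ small, and that the
observable matrix $\bM(\bW)$ approximates it.

\begin{lemma}[Certificate Lemma]\label{lem:cert}
In Setting~\ref{set:main}, every admissible $\bW$ satisfies
\[
\|\widehat\mu(\bW)-\mu\|_2\le12\sqrt\eps\,r+6\sqrt{\eps\|\bA(\bW)\|_\op}.
\]
\end{lemma}

\begin{proof}
Write $w=w_\bW$ and $g(x)=(\bI+\bW)x-\mu$, so that
$\widehat\mu(\bW)-\mu=\E_P[wg]/\E_P[w]$. By Jensen's inequality,
\[
\E_{\cN(\mu,\bI)}[w]\ge e^{-(\tr\bW+\mu^\top\bW\mu)/2}\ge e^{-(1+\eps)/2}\ge\tfrac12 .
\]
Goodness therefore gives $\E_P[w]\ge(1-\eps)(\frac12-\eps)\ge\frac13$.

By Fact~\ref{fact:gauss}, $\E_{\cN(\mu,\bI)}[wg]=0$. We have
$g(x)=(\bI+\bW)(x-\mu)+\bW\mu$, with $\|\bI+\bW\|_\op\le2$ and
$\|\bW\mu\|_2\le\eps/r\le1$. Hence goodness gives $\|\E_G[wg]\|_2\le3\eps$.

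For the outliers, Cauchy--Schwarz gives
$|\rho\E_B[w\,v^\top X]|\le\sqrt{\eps\|\bA(\bW)\|_\op}$ for each unit vector $v$. Thus
$\|\rho\E_B[wg]\|_2\le2\sqrt{\eps\|\bA(\bW)\|_\op}+\eps r$. The lemma follows because
$3\eps+\eps r\le4\sqrt\eps\,r$.
\end{proof}

\begin{lemma}[Observing the Outliers]\label{lem:proxy}
In Setting~\ref{set:main}, every admissible $\bW$ satisfies
\[
\bA(\bW)+5r^2\bI\preceq\bM(\bW)\preceq\bA(\bW)+15r^2\bI .
\]
\end{lemma}

\begin{proof}
Write $w=w_\bW$ and $\bK=(\bI+\bW)^{-1}$. Fix a unit vector $v$, and put
$\kappa=v^\top\bK v\in[0,1]$ and $q(x)=(v^\top x)^2-\kappa$. Then
\begin{equation}\label{eq:noise}
v^\top\bigl(\bM(\bW)-\bA(\bW)\bigr)v-10r^2=(1-\rho)\E_G[wq]-\rho\kappa\E_B[w].
\end{equation}
By Fact~\ref{fact:gauss},
$\E_{\cN(\mu,\bI)}[wq]=\E_{\cN(\mu,\bI)}[w]\,(v^\top\bK\mu)^2\in[0,r^2]$. As a polynomial
in $v^\top(x-\mu)$, the function $q$ has coefficients $1$, $2v^\top\mu$, and
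$(v^\top\mu)^2-\kappa$. Passing from $\cN(\mu,\bI)$ to $G$ therefore changes the
expectation of $wq$ by at most $\eps(2+2r+r^2)\le(2+2\sqrt\eps+\eps)r^2\le3r^2$. Finally,
$0\le\rho\kappa\E_B[w]\le\eps\le r^2$. So~\eqref{eq:noise} is at most $5r^2$ in absolute
value.
\end{proof}

\subsection{Linear Algebraic and Concentration Facts}

\begin{fact}[Lieb--Thirring; see {\cite[Chapter~IX]{Bha97}}]\label{fact:LT}
If $\bS,\bY\succeq0$ and $p\ge1$ is an integer, then
$\tr\bigl((\bS^{1/2}\bY\bS^{1/2})^p\bigr)\le\langle\bS^p,\bY^p\rangle$.
\end{fact}

\begin{fact}[$\chi^2$ tails; see {\cite[Chapter~2]{Wai19}}]\label{fact:JL}
Let $\bZ\in\R^{d\times k}$ have independent $\cN(0,1)$ entries, and fix $u\in\R^d$. With
probability at least $1-2e^{-k/32}$, we have
$\frac k2\|u\|_2^2\le\|\bZ^\top u\|_2^2\le\frac{3k}2\|u\|_2^2$.
\end{fact}

\section{Nearly Linear Time Algorithm for Robust Mean Estimation}

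We first analyze one round, which is Algorithm~\ref{alg:refine}. It maintains a running
average $\bS_t$ of the matrices $\bM(\bW_t)$, and it increases $\bW_t$ in the directions
where $\bS_t$ is large.

\begin{theorem}[One Round]\label{thm:round}
In Setting~\ref{set:main}, Algorithm~\ref{alg:refine} runs in time
$nd\,\polylog(nd/\delta)$. With probability at least $1-\delta$, its output is within
distance $228\sqrt\eps\,r$ of $\mu$.
\end{theorem}

\begin{algorithm}[ht]
\caption{$\textsc{Refine}(P,\eps,r,\delta)$}\label{alg:refine}
\begin{algorithmic}[1]
\State Let $p$ be the least odd integer with $2^p\ge4d$.
\State $T\gets p^2$,\quad $k\gets\lceil32\ln(2(n+d)T/\delta)\rceil$,\quad
       $s\gets\eps/(2r^2)$.
\State $\bW_0\gets(s/d)\bI$,\quad $\bS_0\gets\bM(\bW_0)$.
\For{$t=0,\dots,T-1$}
  \State $\bV_t\gets\bS_t^{(p-1)/2}\bZ_t$, where $\bZ_t\in\R^{d\times k}$ has fresh
         independent $\cN(0,1)$ entries.
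  \State $\bW_{t+1}\gets\bW_t+(s/T)\,\bU_t$, where
         $\bU_t=\bV_t\bV_t^\top/\|\bV_t\|_\fr^2$.
  \State $\bS_{t+1}\gets(1-1/p)\,\bS_t+(1/p)\,\bM(\bW_{t+1})$.
\EndFor
\State \Return $\widehat\mu(\bW_T)$.
\end{algorithmic}
\end{algorithm}

\paragraph{Notation for Algorithm~\ref{alg:refine}}
Put $\bA_t=\bA(\bW_t)$, $\bM_t=\bM(\bW_t)$, and $a_t=\langle\bU_t,\bA_{t+1}\rangle$. The
potential is $\phi_t=\tr\bS_t^p$. Since $\tr\bU_t=1$, we have $\tr\bW_t\le2s$, so every
$\bW_t$ is admissible. The weights only decrease, so $\bA_0\succeq\bA_1\succeq\cdots$.
As $\bS_t$ is a convex combination of $\bM_0,\dots,\bM_t$, Lemma~\ref{lem:proxy} gives
\begin{equation}\label{eq:order}
\bS_t\succeq\bA_t+5r^2\bI
\qquad\text{and}\qquad
0\preceq\bM_{t+1}\preceq\bA_{t+1}+15r^2\bI\preceq3\bS_t .
\end{equation}

\subsection{Deterministic Condition for Algorithm~\ref{alg:refine}}

The random matrices $\bZ_t$ enter the analysis only through the following event.

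\begin{condition}\label{cond:sketch}
For all $t<T$ and all data points $x$, we have
$x^\top\bS_t^{p-1}x\le3\tr(\bS_t^{p-1})\,x^\top\bU_tx$.
\end{condition}

\begin{lemma}\label{lem:sketch}
Condition~\ref{cond:sketch} fails with probability at most $\delta$.
\end{lemma}

\begin{proof}
Given $\bS_t$, apply Fact~\ref{fact:JL} to the vectors $\bS_t^{(p-1)/2}x$, where $x$
ranges over the $n$ data points and the $d$ standard basis vectors. Except with
probability $\delta/T$, this gives $\|\bV_t^\top x\|_2^2\ge\frac k2x^\top\bS_t^{p-1}x$
for all data points, and $\|\bV_t\|_\fr^2\le\frac{3k}2\tr\bS_t^{p-1}$. Divide the first
bound by the second, and take a union bound over $t$.
\end{proof}

\subsection{The Potential Argument}

A step with large $a_t$ removes a lot of outlier mass, so the $a_t$ are small on average.
A step with small $a_t$ shrinks the potential, unless $\bA_T$ is already small. These are
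the next two claims.

\begin{claim}\label{cl:mass}
We have $\frac1T\sum_{t<T}a_t\le4r^2$ and $\tr\bA_0\le4dr^2$.
\end{claim}

\begin{proof}
For $\bW,\bU\succeq0$, the inequality $e^z-1\ge z$ gives
$w_\bW(x)-w_{\bW+\bU}(x)\ge\frac12w_{\bW+\bU}(x)\,x^\top\bU x$. Hence
\[
\langle\bU,\bA(\bW+\bU)\rangle\le2\rho\,\E_B[w_\bW-w_{\bW+\bU}].
\]
Take $\bW=\bW_t$ and $\bU=(s/T)\bU_t$, and sum over $t$. The right side telescopes, so
$(s/T)\sum_ta_t\le2\eps$. Taking $\bW=0$ and $\bU=\bW_0$ gives $(s/d)\tr\bA_0\le2\eps$.
Finally, $2\eps/s=4r^2$.
\end{proof}

\begin{claim}\label{cl:potential}
Assume Condition~\ref{cond:sketch}, and suppose $\lambda:=\|\bA_T\|_\op>0$. Then for all
$t<T$,
\[
\frac{\phi_{t+1}}{\phi_t}\le\frac1e+\frac{18(a_t+5r^2)}{\lambda}.
\]
\end{claim}

\begin{proof}
Let $\bQ=\bS_t^{-1/2}\bM_{t+1}\bS_t^{-1/2}$ and $\bY=\bI+(\bQ-\bI)/p$, so that
$\bS_{t+1}=\bS_t^{1/2}\bY\bS_t^{1/2}$. By~\eqref{eq:order}, the eigenvalues of $\bQ$ lie
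in $[0,3]$. On this interval,
\[
0\le\bigl(1+(z-1)/p\bigr)^p\le e^{z-1}\le e^{-1}+3z,
\]
where the last inequality holds at both endpoints and hence throughout, by convexity.
Thus $\bY\succeq0$ and $\bY^p\preceq e^{-1}\bI+3\bQ$, and Fact~\ref{fact:LT} yields
\[
\phi_{t+1}\le\langle\bS_t^p,\,e^{-1}\bI+3\bQ\rangle
=\phi_t/e+3\langle\bS_t^{p-1},\bM_{t+1}\rangle .
\]
The matrix $\bA_{t+1}$ is a nonnegative combination of the matrices $xx^\top$ over data
points $x$. So~\eqref{eq:order} and Condition~\ref{cond:sketch} give
\[
\langle\bS_t^{p-1},\bM_{t+1}\rangle\le(3a_t+15r^2)\tr\bS_t^{p-1}.
\]
Finally, $\phi_t^{1/p}\ge\|\bS_t\|_\op\ge\lambda$ by~\eqref{eq:order}, and H\"older's
inequality gives $\tr\bS_t^{p-1}\le d^{1/p}\phi_t^{1-1/p}\le2\phi_t/\lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:round}]
By Lemma~\ref{lem:sketch}, we may assume Condition~\ref{cond:sketch}. We show that
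$\lambda=\|\bA_T\|_\op\le(36r)^2$, and we may suppose $\lambda>0$.
Lemma~\ref{lem:proxy} and Claim~\ref{cl:mass} give $\bS_0\preceq20dr^2\bI$,
while~\eqref{eq:order} gives $\bS_T\succeq5r^2\bI$. Hence
$\phi_T/\phi_0\ge(4d)^{-p}\ge2^{-T}$. By the AM--GM inequality and the two claims,
\[
\frac12\le\Bigl(\frac{\phi_T}{\phi_0}\Bigr)^{1/T}
\le\frac1T\sum_{t<T}\frac{\phi_{t+1}}{\phi_t}
\le\frac1e+\frac{162\,r^2}{\lambda}.
\]
Since $\frac12-\frac1e>\frac18$, we get $\lambda\le1296r^2=(36r)^2$.
Lemma~\ref{lem:cert} now bounds the error by $228\sqrt\eps\,r$.

For the running time, no $d\times d$ matrix is ever formed. We store
$\bI+\bW_t=b\bI+\mathbf F\mathbf F^\top$, where $b=1+s/d$ and $\mathbf F$ has at most
$kT$ columns. Its inverse is
$b^{-1}\bigl(\bI-\mathbf F(b\bI+\mathbf F^\top\mathbf F)^{-1}\mathbf F^\top\bigr)$. So
the $n$ weights, and the product of $\bM_t$ with a vector, take time $nd\,\poly(k,T)$.
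The same holds for $\bS_t$, which is a known combination of $\bM_0,\dots,\bM_t$. The
algorithm makes fewer than $pkT$ such products, and $p,k,T\le\polylog(nd/\delta)$.
\end{proof}

\subsection{Combining the Rounds}

\begin{corollary}\label{cor:full}
Suppose the uniform distribution on $n$ given points is $(1-\rho)G+\rho B$, where
$\rho\le\eps\le10^{-6}$ and $G$ is $\eps$-good for $\mu$. Given $\eps$ and $\delta$, one
can compute in time $nd\,\polylog(nd/(\eps\delta))$ a vector that is within distance
$228\eps$ of $\mu$ with probability at least $1-\delta$.
\end{corollary}

\begin{proof}
Let $m_0$ be the coordinate-wise median. Goodness with $\bW=0$ gives
$\E_G[(X_i-\mu_i)^2]\le2$ for each coordinate $i$. So at most a fraction
$\frac29+\eps<\frac12$ of the points have $|x_i-\mu_i|>3$, and therefore
$\|m_0-\mu\|_2\le3\sqrt d$.

Let $L$ be the least integer with $2^L\sqrt\eps\ge3\sqrt d$, and put
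$r_\ell=2^{L-\ell}\sqrt\eps$. For $\ell=0,\dots,L$, run \textsc{Refine} on the points
$x-m_\ell$, with radius $r_\ell$ and failure probability $\delta/(L+1)$. Add $m_\ell$ to
the output to obtain $m_{\ell+1}$. If $\|m_\ell-\mu\|_2\le r_\ell$, the translated points
are in Setting~\ref{set:main}, and a successful call gives
\[
\|m_{\ell+1}-\mu\|_2\le228\sqrt\eps\,r_\ell\le r_\ell/2 .
\]
By induction and a union bound, with probability at least $1-\delta$ we have
$\|m_{L+1}-\mu\|_2\le228\sqrt\eps\,r_L=228\eps$. There are $O(\log(d/\eps))$ calls.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mean}]
Discard any surplus samples, so that $n$ is a large constant times
$(d+\log(1/\delta))/\eps^2$. By Hoeffding's inequality, the fraction of outliers is at
most $2\eps$, except with probability $\delta/3$. Conditionally on which samples are
outliers, the inliers are independent draws from $\cN(\mu,\bI)$, and there are at least
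$n/2$ of them. By Lemma~\ref{lem:sample}, their empirical distribution is $2\eps$-good,
except with probability $\delta/3$. Apply Corollary~\ref{cor:full} with parameters
$2\eps$ and $\delta/3$.
\end{proof}

\section{Robust Linear Regression: Optimal Error in Nearly Linear Time}

As observed in~\cite{DKPP23}, conditioning on the label shifts the mean of $X$ by a
multiple of $\beta$. We condition through a Gaussian window. This keeps a constant
fraction of the inliers and leaves them exactly Gaussian.

\begin{proof}[Proof of Theorem~\ref{thm:reg}]
Use two batches of $n$ samples, where $n$ is a large constant times
$(d+\log(1/\delta))/\eps^2$. Each of the four random events used below fails with
probability at most $\delta/4$.

\emph{Scale.} An inlier label has distribution $\cN(0,\sigma_y^2)$, where
$\sigma_y^2=\sigma^2+\|\beta\|_2^2$. Let $\widehat\sigma$ be the median of $|y|$ over the
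first batch, divided by the median $z_0$ of $|\cN(0,1)|$. For a large constant $C$, a
corrupted sample has $|y|<(1-C\eps)z_0\sigma_y$ with probability at most $\frac12-\eps$,
and the same holds for $|y|>(1+C\eps)z_0\sigma_y$. Hoeffding's inequality thus gives
$\widehat\sigma=(1\pm C\eps)\sigma_y$. Fix such a $\widehat\sigma$, and put
$\nu=\sigma_y^2+\widehat\sigma^2$.

\emph{Rejection sampling.} For each $(X,y)$ in the second batch, independently keep $X$
with probability $\exp(-(y-\widehat\sigma)^2/(2\widehat\sigma^2))$. By Jensen's
inequality, an inlier is kept with probability at least
$\exp(-\nu/(2\widehat\sigma^2))=e^{-1-O(\eps)}\ge\frac13$. By Hoeffding's inequality, at
least $n/4$ inliers and at most $2\eps n$ outliers are kept. So outliers form at most an
$8\eps$-fraction of the kept points.

\emph{Goodness.} By Bayes' rule, a kept inlier has the law of $X$ conditioned on
$y+y'=\widehat\sigma$, where $y'\sim\cN(0,\widehat\sigma^2)$ is independent of $(X,y)$.
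This law is
\[
D=\cN\bigl(\mu,\ \bI-\beta\beta^\top/\nu\bigr),\qquad \mu=\widehat\sigma\beta/\nu .
\]
Put $\gamma=\|\beta\|_2^2/\nu\le\eps$. A one-dimensional Gaussian integral gives
$\chi^2(D\,\|\,\cN(\mu,\bI))=(1-\gamma^2)^{-1/2}-1\le\eps^2$. Every test function has
$\E_{\cN(\mu,\bI)}f^2\le3$, so Cauchy--Schwarz gives
$|\E_Df-\E_{\cN(\mu,\bI)}f|\le\sqrt3\,\eps$. Conditionally on their indices, the kept
inliers are independent draws from $D$. By Lemma~\ref{lem:sample}, their empirical
distribution is $8\eps$-good for $\mu$.

\emph{Estimation.} Corollary~\ref{cor:full}, with parameter $8\eps$, returns
$\widehat\mu$ with $\|\widehat\mu-\mu\|_2=O(\eps)$. Output
$\widehat\beta=2\widehat\sigma\widehat\mu$. Since
$2\widehat\sigma\mu=(2\widehat\sigma^2/\nu)\beta=(1\pm O(\eps))\beta$, the error is
$O(\widehat\sigma\eps+\eps\|\beta\|_2)=O(\sigma\eps)$.
\end{proof}

\section{Discussion}

The simplification comes from knowing exactly what the weights do to the inliers, and
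this is where Gaussianity is used. Beyond its two theorems, \cite{DKPP23} describes
extensions to certain symmetric non-Gaussian distributions and to the streaming model. We
do not prove those extensions. It would be interesting to know whether learned Gaussian
weights also simplify the sparse estimators of~\cite{DKKPP24}, and whether they help when
the covariance is unknown.

\appendix

\section{Sample Complexity of the Goodness Condition}\label{app:sample}

We use three textbook facts. In the first two, $\zeta_1,\dots,\zeta_n$ are independent
uniform signs.

\begin{fact}[Symmetrization; see {\cite[Chapter~4]{Wai19}}]\label{fact:sym}
Let $G$ be the empirical distribution of independent $X_1,\dots,X_n\sim D$. For a
separable class of integrable functions $f$,
$\E\sup_f|\E_Gf-\E_Df|\le\frac2n\E\sup_f|\sum_i\zeta_if(X_i)|$.
\end{fact}

\begin{fact}[Contraction; {\cite[Theorem~4.12]{LT91}}]\label{fact:contr}
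If $\mathcal T\subset\R^n$ is bounded and each $\varphi_i:\R\to\R$ is $1$-Lipschitz with
$\varphi_i(0)=0$, then
$\E\sup_{t\in\mathcal T}|\sum_i\zeta_i\varphi_i(t_i)|
\le2\E\sup_{t\in\mathcal T}|\sum_i\zeta_it_i|$.
\end{fact}

\begin{fact}[Nets; see {\cite[Sections~4.2 and~4.4]{Ver18}}]\label{fact:net}
The unit sphere of $\R^d$ has a $\frac14$-net of size at most $9^d$. The maximum absolute
value of a linear or quadratic form on the sphere is at most twice its maximum absolute
value on this net.
\end{fact}

\begin{proof}[Proof of Lemma~\ref{lem:sample}]
By translation, assume $\mu=0$. Let $X_1,\dots,X_n$ be the samples. Fix a unit vector $v$
and $j\in\{0,1,2\}$, put $h(x)=(v^\top x)^j$, and let
\[
\Delta=\sup_{\bW,m}\bigl|(\E_G-\E_D)[h(X)\,w_\bW(X-m)]\bigr|,
\]
where $\bW$ and $m$ range as in Definition~\ref{def:good}.

\emph{Expectation.} For $R\ge1$, let
$\Delta_R=\sup_{\|\xi\|_2\le R}\bigl|(\E_G-\E_D)[h(X)e^{\mathrm i\xi^\top X}]\bigr|$.
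Let $\psi$ be $\sin$ or $\cos-1$. Apply Fact~\ref{fact:sym}, and then
Fact~\ref{fact:contr} conditionally on the samples, with $t_i=h(X_i)\,\xi^\top X_i$ and
$\varphi_i(t)=h(X_i)\,\psi(t/h(X_i))$. (Take $\varphi_i=0$ if $h(X_i)=0$.) This gives
\[
\E\sup_{\|\xi\|_2\le R}\bigl|(\E_G-\E_D)[h(X)\psi(\xi^\top X)]\bigr|
\le\frac{4R}n\,\E\Bigl\|\sum_i\zeta_ih(X_i)X_i\Bigr\|_2
\le4R\sqrt{\frac{\E_D[h(X)^2\|X\|_2^2]}{n}} .
\]
By Cauchy--Schwarz, $\E_D[h(X)^2\|X\|_2^2]\lesssim d$. Also,
$\E|(\E_G-\E_D)h|\le\sqrt{3/n}$. Since
$e^{\mathrm iz}=1+(\cos z-1)+\mathrm i\sin z$, we obtain
$\E\Delta_R\lesssim R\sqrt{d/n}$.

Now $w_\bW(x-m)=\E_{\xi\sim\cN(0,\bW)}[e^{-\mathrm i\xi^\top m}e^{\mathrm i\xi^\top x}]$.
Because $\E\|\xi\|_2^2=\tr\bW\le1$, we have $\pr[\|\xi\|_2>2^{\ell-1}]\le4^{1-\ell}$.
Split the expectation over $\xi$ into the unit ball and the shells
$2^{\ell-1}<\|\xi\|_2\le2^\ell$ for $\ell\ge1$. The resulting bound does not depend on
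$\bW$ or $m$:
\[
\Delta\le\sum_{\ell\ge0}4^{1-\ell}\Delta_{2^\ell},
\qquad\text{so}\qquad
\E\Delta\lesssim\sum_{\ell\ge0}2^{-\ell}\sqrt{d/n}\lesssim\sqrt{d/n}.
\]
For our choice of $n$, this gives $\E\Delta\le\eps/4$.

\emph{Deviation.} Consider the martingale differences
\[
Y_i=n\bigl(\E[\Delta\mid X_1,\dots,X_i]-\E[\Delta\mid X_1,\dots,X_{i-1}]\bigr).
\]
Replacing $X_i$ by an independent copy $X_i'$ changes $n\Delta$ by at most
$|h(X_i)|+|h(X_i')|$. Hence $|Y_i|\le|h(X_i)|+1\le H_i:=2+(v^\top X_i)^2$. Since
$e^z\le1+z+z^2e^{|z|}$, for $0\le\theta\le\frac14$ we have
\[
\E[e^{\theta Y_i}\mid X_1,\dots,X_{i-1}]\le1+\theta^2\,\E[H_i^2e^{H_i/4}]\le e^{C\theta^2}.
\]
Here $C\ge1$ is an absolute constant, because $v^\top X_i$ is a centered Gaussian of
variance at most $1$. Markov's inequality for $\exp(\theta\sum_iY_i)$, with
$\theta=\eps/(8C)$, gives
\[
\pr[\Delta>\eps/2]\le\pr\Bigl[\sum_iY_i>n\eps/4\Bigr]\le e^{-n\eps^2/(64C)} .
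\]

\emph{All directions.} Take a union bound over $j$ and over $v$ in the net of
Fact~\ref{fact:net}. The total failure probability is at most
$3\cdot9^de^{-n\eps^2/(64C)}\le\delta$. For fixed $\bW$, $m$, and $j$, the quantity
$(\E_G-\E_D)[w_\bW(X-m)(v^\top X)^j]$ is a constant, a linear form, or a quadratic form
in $v$. Its absolute value is at most $\eps/2$ on the net, and hence at most $\eps$ on
the sphere.
\end{proof}

\end{document}
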